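\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=.9in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\para}[1]{\vspace*{.1cm}\noindent\textbf{#1.}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}

\begin{document}

\title{Ricochet Robots on an Empty Board:\\ Reconfiguration is PSPACE-complete, Relocation is in P}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the complexity of Ricochet Robots with no fixed geometry, where a sliding robot is stopped only by another robot or by the edge of a rectangular board. This answers a question of Balanza-Martinez, Cantu, Schweller, and Wylie. Relocation is decidable in polynomial time, but reconfiguration is PSPACE-complete, for both labeled and unlabeled robots. When coordinates are written in binary, reconfiguration remains PSPACE-complete for a \emph{constant} number of robots. The reason is that a fixed set of robots on an empty board can run any counter program, with a counter range proportional to the width of the board. The reconfiguration results also hold for Lunar Lockout without fixed blocks.
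\end{abstract}

\section{Introduction}

Ricochet Robots is played with unit-size robots on a rectangular grid. A move sends one robot north, east, south, or west until something stops it. The \emph{relocation} problem asks whether a chosen robot can be brought to a chosen cell, and the \emph{reconfiguration} problem asks whether one arrangement of all the robots can be turned into another. Lunar Lockout is the version in which the edge of the board may not be used to stop.

Hock \cite{Hock} proved relocation NP-hard for Lunar Lockout, and Hartline and Libeskind-Hadas \cite{HLH} proved it PSPACE-complete once fixed blocks are allowed. With fixed obstacles, Ricochet Robots is also W[SAT]-hard in the number of robots \cite{HK}, and Turing-complete on a horizontally infinite board \cite{MDG}. Balanza-Martinez, Cantu, Schweller, and Wylie \cite{BCSW} gave a short PSPACE-completeness proof for both relocation and reconfiguration with fixed blocks. They asked what happens to these problems without fixed geometry, and whether movable pieces can take its place.

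We answer this question for Ricochet Robots, and the answer differs for the two problems. Relocation becomes easy. On a board with at least two rows, two columns, three robots, and one empty cell, every robot can reach every cell, and the other cases have explicit solutions (Theorem \ref{thm:reloc}). Engels and Kamphans \cite{EK} had shown that three robots on an empty grid suffice to reach every cell (see \cite{Ice}). We extend this to arbitrarily crowded boards.

Reconfiguration stays PSPACE-complete, even if the task is to move one robot and have all the others end where they began (Theorem \ref{thm:main}). The number of robots in our construction depends on the program being simulated, but not on how large its counters become. With binary coordinates, a constant number of robots therefore suffices. We also show that when the column coordinates of a puzzle are affine functions of an integer $N\ge 2$, the possible sets of solvable $N$ are exactly those that are context-sensitive in binary. It is undecidable whether such a puzzle is solvable for some $N$. These reconfiguration results hold under the Lunar Lockout rule as well. We make no claim about relocation under that rule. Table \ref{tab:overview} gives a summary.

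The picture is different in the tilt model with global signals, in which all robots slide together. There, reconfiguration is PSPACE-complete with obstacles \cite{SODA}, even on hole-free boards \cite{FFRS}, but unlabeled reconfiguration on an empty rectangle is in P \cite{TiltAut}.

On an empty board, any robot that is meant to act as a wall can simply slide away. Our main step is to analyze the puzzle backward from its goal, and to show that every solution keeps just one robot ``active'' at a time. The construction on top of this step borrows from the motion-planning gadget framework. Our latch is a form of the 1-toggle of \cite{DGLR}, and our call gadget plays the part of the self-closing door of \cite{Doors}. Counter machines were simulated with abstract gadgets in \cite{Petri}, and storing a number as the position of a marker is a classical idea.

\begin{table}[t]
\centering
\def\arraystretch{1.25}
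\begin{tabular}{|c|c|c|c|c|}\hline
\textbf{Board} & \textbf{Problem} & \textbf{Robots, coordinates} & \textbf{Complexity} & \textbf{Reference}\\ \hline
Fixed blocks & Relocation & any number, unary & PSPACE-complete & \cite{HLH,BCSW}\\ \hline
Fixed blocks & Reconfiguration & any number, unary & PSPACE-complete & \cite{BCSW}\\ \hline
Empty & Relocation & any number, binary & P & Thm.~\ref{thm:reloc}\\ \hline
Empty & Reconfiguration & any number, unary & PSPACE-complete & Thm.~\ref{thm:main}\\ \hline
Empty & Reconfiguration & a constant, binary & PSPACE-complete & Thm.~\ref{thm:main}\\ \hline
\end{tabular}
\caption{Ricochet Robots with and without fixed geometry. All robots are $1\times1$.}\label{tab:overview}
\end{table}

\section{Model Preliminaries}

\para{Board} An \emph{empty board} is the set of cells $\{1,\dots,m\}\times\{1,\dots,n\}$, with no blocked cells. Its \emph{rim} consists of the first and last rows and columns, and all other cells are \emph{interior}. Distances are $L_1$ distances, and cells at distance $1$ are \emph{adjacent}.

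\para{Configurations} A \emph{labeled} configuration assigns distinct cells to $k$ named robots. An \emph{unlabeled} configuration records only the set of occupied cells. A \emph{contact} is either a pair of adjacent robots, or a robot together with an edge of the board that it touches.

\para{Moves} A \emph{move} slides one robot at least one cell in a cardinal direction, until the next cell is occupied or off the board. Every move thus ends in a contact along the line of motion. Under the \emph{Lunar Lockout rule}, only moves stopped by another robot are allowed.

\para{Relocation and Reconfiguration} Relocation takes a configuration, a robot, and a cell, and asks whether some sequence of moves leaves that robot on that cell. Reconfiguration takes a start and a goal configuration, and asks whether some sequence of moves leads from one to the other. Dimensions and coordinates may be given in unary or in binary.

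\para{Scalable Puzzles} A \emph{scalable puzzle} is a family of reconfiguration instances on empty boards, one for each integer $N\ge2$. The number of robots, the height, and all row coordinates are independent of $N$. The width and each column coordinate have the form $\alpha+\beta N$, for integers $\alpha$ and $\beta$.

\para{Counter Programs} A \emph{counter program} $M$ is a directed graph with a start vertex and an accept vertex. Each edge carries an instruction for one of finitely many counters $c$: increment $c$, require $c=0$, or require $c\neq0$. We say that $M$ \emph{accepts} $N$ if some walk from start to accept meets all its requirements when the counters begin at $0$ and count modulo $N$. We write $|M|$ for the total number of vertices, edges, and counters.

\para{Finite Function Generation} Given a set $F$ of maps from a finite set to itself and another such map $h$, deciding whether $h$ is a composition of members of $F$ is PSPACE-complete \cite{Kozen}.

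\section{Complexity of Reconfiguration}

We will turn each counter program into a scalable puzzle. Configurations are unlabeled until the proof of Theorem \ref{thm:sim}.

\subsection{A Framework for Boards Without Fixed Geometry}

\para{Lanes and Turns} Fix a set of rows and columns, called \emph{lanes}, such that no lane is a rim row or column and no two parallel lanes are adjacent. Lanes exist only in the analysis, and do not restrict the player. A \emph{crossing} is a cell on two lanes. A set of cells is \emph{sparse} if its cells lie on lanes, at distance at least $5$ from one another and from the rim.

A \emph{turn} is a pair $(X,z)$, where $X$ is sparse and $z$ is a crossing adjacent to a cell of $X$. Its configuration is $X\cup\{z\}$, and the robot on $z$ is the \emph{runner}. By sparsity, $z\notin X$ and $z$ has exactly one neighbor in $X$. The lane through $z$ and this neighbor is the \emph{incoming} lane. The other lane through $z$ is the \emph{outgoing} lane.

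\para{Legs} Let $z'\ne z$ be a crossing on the outgoing lane such that $X$ contains either $z'$ or the cell just beyond $z'$. Obtain $X'$ by shifting each cell of $X$ in the segment $(z,z']$ one step toward $z$. If $X'$ is sparse, then $(X',z')$ is a turn, and we call the change from $(X,z)$ to $(X',z')$ a \emph{leg}.

A leg can be played like a Newton's cradle. Let $x_1,\dots,x_j$ be the cells of $X$ in $(z,z']$, in order from $z$. Slide the robots on $z,x_1,\dots,x_j$ toward $z'$ in this order, omitting the last slide if $x_j=z'$. The result is $X'\cup\{z'\}$, and each move obeys the Lunar Lockout rule.

\para{Predecessors} Let $(X',z')$ be a turn with incoming lane $\ell$. Let $z$ be a crossing on $\ell$ that has a neighbor in $X'\setminus\ell$. Obtain $X$ by shifting each cell of $X'$ strictly between $z$ and $z'$ one step toward $z'$. We call $(X,z)$ a \emph{predecessor} of $(X',z')$. The predecessors with $X$ sparse are exactly the turns that have a leg to $(X',z')$. To \emph{trace back} is to take predecessors repeatedly. A turn is \emph{safe} if tracing back from it only ever produces sparse sets.

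\begin{lemma}\label{lem:rigid}
Let $(X_1,z_1)$ be a safe turn, and let $(X_0,z_0)$ be a turn whose incoming lane contains only one cell of $X_0$. If $p$ arbitrary moves lead from $X_0\cup\{z_0\}$ to $X_1\cup\{z_1\}$, then at most $p$ legs lead from $(X_0,z_0)$ to $(X_1,z_1)$.
\end{lemma}

\begin{proof}
We first attach a family of configurations to each turn $Q=(X',z')$. Let $\ell$ be its incoming lane, ordered from one end to the other, and let $Y=X'\setminus\ell$. Pair each cell of $X'\cap\ell$ with the next cell toward $z'$. This gives pairs
\[ l_1<h_1<l_2<h_2<\dots<l_j<h_j, \]
one of which contains $z'$. Let $h_0$ and $l_{j+1}$ be the first and last cells of $\ell$. For $0\le g\le j$, put
\[ Z_g=Y\cup\{l_1,\dots,l_g\}\cup\{h_{g+1},\dots,h_j\},\qquad K_g=Z_g\cup\{h_g\},\qquad K_{g+1}=Z_g\cup\{l_{g+1}\}. \]
The two formulas for $K_i$ agree when both apply. Let $\mathcal K(Q)=\{K_0,\dots,K_{j+1}\}$. This family contains the configuration of $Q$. Since $X'$ is sparse, $Z_g$ has no contact, and each $K_i$ has exactly one. That contact is the pair $\{l_i,h_i\}$ if $1\le i\le j$, and is at an end of $\ell$ otherwise.

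Suppose that a configuration $C$ has a contact, and that one move turns $C$ into some $K_i$. The move ends in the unique contact of $K_i$, so it runs along $\ell$. Hence $C=Z_g\cup\{t\}$ for some $g\in\{i-1,i\}$ and some cell $t$ of $\ell$ with $h_g\le t\le l_{g+1}$. If $t$ is $h_g$ or $l_{g+1}$, then $C\in\mathcal K(Q)$.

Otherwise $t$ has no contact along $\ell$, so it is adjacent to some $y\in Y$. The line through $y$ parallel to $\ell$ is not a lane. Therefore the line through $y$ and $t$ is a lane, and $t$ is a crossing. Moreover, $Z_g$ is obtained from $X'$ by shifting toward $z'$ exactly the cells strictly between $t$ and $z'$. So $C$ is the configuration of the predecessor $(Z_g,t)$ of $Q$.

Every configuration in the given sequence has a contact. Apply the preceding argument to the moves in reverse order, using safety to ensure that each predecessor is a turn. We obtain a turn $Q$, with at most $p$ legs leading from $Q$ to $(X_1,z_1)$, such that $X_0\cup\{z_0\}\in\mathcal K(Q)$. The unique contact of this configuration shows that $Q$ and $(X_0,z_0)$ have the same incoming lane. That lane holds two robots, so $j=1$, and both turns have configuration $K_1$. Only one of two adjacent cells can be a crossing, so $Q=(X_0,z_0)$.
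\end{proof}

\para{Gadgets} A \emph{gadget} consists of a rectangular \emph{zone}, some lanes through the zone, and some robots in the zone, called \emph{beads}. Its \emph{state} is the set of cells holding beads. Each end of each lane may be marked as an \emph{entrance}, an \emph{exit}, or both. A lane with an entrance must be at distance at least $3$ from every parallel lane.

We place the zones along a diagonal, separated by $10$ rows and $10$ columns, and call their bounding box the \emph{core}. On each side of the core we reserve an \emph{inner margin} and, beyond it, an \emph{outer margin}. A margin holds lanes parallel to that side. These lanes are spaced $10$ cells apart and lie at least $10$ cells from the core. The rim is $10$ cells beyond all of this.

\para{Wires} A \emph{wire} leads from an exit of a lane $\ell$ to an entrance of a lane $\ell'$. An exit has at most one wire, while an entrance may have many. The wire receives a new lane $\omega$ in the outer margin on the side of the exit, and a new lane $\omega'$ in the inner margin on the side of the entrance. If these are parallel, it also receives a new margin lane $\omega''$ perpendicular to both.

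Consecutive lanes $\kappa,\kappa'$ in the list $\ell,\omega,(\omega''),\omega',\ell'$ are perpendicular. For each such pair we put a robot, called a \emph{post}, on $\kappa$ next to the crossing $\kappa\cap\kappa'$. It goes on the side away from the previous crossing of the wire, or away from the core if $\kappa=\ell$. We identify the exit and the entrance with the first and last crossings of the wire.

The crossings used by wires are at least $10$ apart. Each post lies on exactly one lane and is adjacent to exactly one crossing. As long as the beads of each gadget stay in its zone and at least $5$ apart, the beads and posts form a sparse set, and the following facts hold for both legs and predecessors.
\begin{itemize}
\item A margin lane contains only its own post. Its only leg joins two consecutive crossings of its wire and shifts nothing. In particular, wires cross without interacting.
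\item A leg along a gadget lane starts at an entrance, or at a crossing next to a bead of that gadget lying off the lane. It ends at an exit, or at a crossing next to a bead on the lane. The posts on the lane lie beyond all these cells, so no post is ever shifted.
\end{itemize}

\para{Closed Gadgets} A gadget may have internal wires of its own. Its other entrances and exits, and all other wires, are \emph{external}. For each gadget we will declare some states \emph{legal}. We call the gadget \emph{closed} if, when we trace back through it from an external exit in a legal state, the beads stay in the zone and at least $5$ apart, and the state is legal whenever the trace reaches an external entrance. A \emph{pass} is a sequence of legs through the gadget, from an external entrance to an external exit, that begins and ends in a legal state.

\begin{lemma}\label{lem:closed}
Suppose all gadgets are closed. Let $Q$ be a turn in which the runner is on an external wire and all states are legal. Then $Q$ is safe. Every sequence of legs that leads to $Q$ from a turn on an external wire consists of passes and of legs along external wires.
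\end{lemma}

\begin{proof}
A trace from $Q$ follows its wire back to an external exit, changing no state. Inside that gadget it changes only that gadget's beads and produces only sparse sets. If it leaves the gadget, it is again on an external wire with all states legal. Both claims follow by induction.
\end{proof}

\subsection{Reconfiguration on an Empty Board is PSPACE-Complete}

We now give four closed gadgets, each in its own local coordinates, and then combine them.

\subsubsection{Fork and Latch}

A \emph{fork} is one lane with no beads, an entrance at one end, and exits at both ends. It is closed, and the runner may leave by either exit. A tree of forks provides any number of choices.

A \emph{latch} $x$ stores one bit. It has one row lane, and column lanes $0$ and $11$. In the legal state $b\in\{0,1\}$, two beads lie on the row, in columns $b$ and $10+b$. The east end of the row is the entrance $x\up$, and the west end is the entrance $x\dn$. Column $0$ has one exit $x_1$, and column $11$ has one exit $x_0$.

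\begin{lemma}\label{lem:latch}
The latch is closed. Its passes enter at $x\up$ in state $0$ or at $x\dn$ in state $1$, and leave by either exit $x_b$ with new state $b$.
\end{lemma}

\begin{proof}
Trace back from $x_1$ in a legal state. A predecessor requires a bead adjacent to column $0$, so the state is $1$. The leg before that ran along the row. If it came from the west, it shifted nothing. If it came from the east, it shifted both beads east, so the earlier state was $0$. The exit $x_0$ is symmetric.
\end{proof}

\subsubsection{Gate}

A \emph{gate} has two identical \emph{sides} $A$ and $B$, separated by at least $10$ rows and columns. A side has one row lane, column lanes $-1$ and $1$, and one bead on the row. The west end of the row is both the external entrance of the side and its \emph{plain exit}. Column $-1$ has one exit, the \emph{guard exit}. Column $1$ has one exit, from which an internal wire, the \emph{link}, leads to the east end of the other side's row.

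A side is \emph{loaded} if its bead is in column $1$. A state is legal if one side is loaded and the bead of the other side is in column $0$.

\begin{lemma}\label{lem:gate}
The gate is closed. A pass that enters a side does one of the following, and each option is available under the stated condition.
\begin{enumerate}
\item It leaves by the plain exit of that side, with no change of state.
\item If the side is not loaded, it leaves by the guard exit of that side, with no change of state.
\item If the side is loaded, it leaves by the plain exit of the other side, which becomes the loaded one.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry, we trace back from the exits of $A$. Write $(p,q)$ for the columns of the beads of $A$ and $B$.

In state $(0,1)$, a trace from either exit leads to a leg along the row of $A$. This leg came from the west in state $(0,1)$, or from the link in state $(-1,1)$. In the second case the trace continues to column $1$ of $B$. It ends there, because the bead of $B$ is on that column rather than next to it.

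In state $(1,0)$, the guard exit has no predecessor. The leg to the plain exit came from the west in state $(1,0)$, or from the link in state $(0,0)$.

Finally, suppose the runner is on either link in state $(0,0)$. It reached the link by a leg along a row, ending in column $1$. If that leg came from the west, then it shifted the bead from $1$ to $0$, so the runner entered a loaded side in a legal state. Otherwise it came from the other link, again in state $(0,0)$.

These are all the traces, and they give exactly the listed passes.
\end{proof}

\subsubsection{Counter}

A bead that could be shifted along one lane indefinitely would eventually meet a post, and safety would fail. Our counter therefore moves its bead around closed curves.

Let $a=4N-2\ge6$. Let $H$ be the boundary of the rectangle $[-3,a+3]\times[0,3]$, and let $V$ be the boundary of $[0,a]\times[-3,6]$. A \emph{corner} is one of the eight corners of these rectangles. A \emph{junction} is one of the four cells of $H\cap V$. Orient both rectangles clockwise, and number their sides $H_1,\dots,H_4$ and $V_1,\dots,V_4$ in that order.

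The lanes are the lines through the eight sides. Each meets $H\cup V$ only in its own side, and we give it the same name. A lane has an entrance at the end toward which its side points, and an exit at the opposite end. A leg from entrance to exit thus shifts a bead on that side one step clockwise. Internal wires lead from $H_i$ to $H_{i+1}$ and from $V_i$ to $V_{i+1}$, for $i=1,2,3$. This leaves one external entrance and one external exit for each of $H$ and $V$.

There is one bead. It is \emph{ready} for a side $K$ if it lies on $H\cup V$ and is not at a corner, except possibly the first corner of $K$ or the first corner of side $1$ of the other rectangle. Being ready for $H_1$ is the same as being ready for $V_1$, and these are the legal states.

\begin{lemma}\label{lem:counterclosed}
The counter is closed.
\end{lemma}

\begin{proof}
Suppose the runner is at the exit of a side $K$, with the bead ready for the cyclically next side of the same rectangle. We show that tracing back leads to the entrance of some side $K'$, with the bead ready for $K'$. The lemma then follows by induction along the internal wires.

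First suppose the last leg began at the entrance of $K$. If the bead is off $K$, then it did not move and is ready for $K$. If it is on $K$, then it is not at the first corner of $K$. It was therefore one step earlier on the same side, and was not at the last corner. So it was ready for $K$.

Otherwise the last leg began at a crossing $z$ of $K$ with a lane $K'$, with the bead next to $z$ on $K'$. The bead is then not at a crossing, so both the bead and $z$ lie on the side $K'$. The preceding leg ran along $K'$. It began at the entrance of $K'$, because there is no bead off that lane. Before this leg, either the bead was in its present cell, or it was at $z$ and is now one step clockwise from $z$. In neither case was it at the last corner of $K'$, so it was ready for $K'$.
\end{proof}

We name a pass by its entrance and exit, and use the types $HH$, $VV$, and $HV$. Give the cells $(a,2)$ and $(a,1)$ the \emph{values} $1$ and $2$, and give $(i,3)$ the value $3+i$ for $0\le i<a$. Values are taken modulo $a+2=4N$, so $(a-1,3)$ has value $0$. The image of each of these cells under $(x,y)\mapsto(a-x,3-y)$ gets the same value. The valued cells make up the boundary of $[0,a]\times[0,3]$, apart from $(a,3)$ and $(0,0)$.

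\begin{lemma}\label{lem:ops}
Suppose the bead is on a valued cell.
\begin{enumerate}
\item The operation \textsc{Inc}, a pass $HH$ followed by a pass $VV$, is always possible. It moves the bead to the next valued cell clockwise, adding $1$ to the value.
\item The operation \textsc{Zero}, two passes $HV$, is possible exactly when the value is $0$. It leaves the bead in place.
\item The operation \textsc{Nudge}, one pass $VV$, is always possible. It changes value $2$ to value $3$, and leaves the bead in place if the value is not $1$, $2$, or $3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the bead be anywhere on the boundary of $[0,a]\times[0,3]$, and let the runner enter $H$. If each leg along $H$ runs from entrance to exit, we get a pass $HH$. It moves the bead one step along $H$ if the bead is on $H$, and does nothing otherwise.

A leg along $H$ can end early only if the bead is on $H$ and is at a junction or one step before one. In the first case the bead advances one step, and in the second it stays. The runner is then on a lane of $V$, while the bead is on none, so the runner must continue to the exit of $V$. This describes all passes $HH$ and $HV$. The same reasoning shows that $VV$ moves the bead one step along $V$ if it is on $V$, and does nothing otherwise.

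Claims 1 and 3 follow directly. For example, \textsc{Inc} takes $(a-1,3)$ through $(a,3)$ to $(a,2)$. For claim 2, a pass $HV$ is possible only at value $0$, which it keeps, and at value $3$, which it changes to $4$. Since $a\ge6$, no such pass is possible at value $4$.
\end{proof}

\subsubsection{Call Gadget}

Many instructions must share one counter, so the runner has to remember where to return. It must also be unable to skip or repeat its pass. A \emph{call gadget} enforces this with four latches $r,v,w,u$ and a gate with sides $A,B$. They are wired as follows.
\[
\begin{array}{llll}
r_1\to v\up & v_1\to A & w_1\to u\up & u_1\to\text{call}\\
r_0\to v\dn & v_0\to w\dn & w_0\to B & u_0\to B\\
\text{plain }A\to u\dn\quad & \text{guard }A\to w\up\quad & \text{plain }B\to A\quad & \text{guard }B\to\text{out}
\end{array}
\]
The gadget is \emph{idle} if all four latches are $0$ and $A$ is loaded.

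A \emph{control graph} is a directed graph in which each edge is labeled with a counter gadget and a type of pass. To realize it, give each edge a call gadget. Give each vertex a tree of forks, leading to the entrances $r\up$ of its outgoing edges. The wire ``out'' of an edge leads to the tree of its head. The wire ``call'' leads to the counter entrance named by its label. Each counter exit leads, through forks, to the entrances $r\dn$ of all edges whose labels name that exit.

\begin{lemma}\label{lem:call}
Suppose all call gadgets are idle and the runner arrives at the entrance $r\up$ of an edge $e$. Consider any sequence of passes that continues until the runner next enters the tree of a vertex. Then this vertex is the head of $e$, exactly one counter pass has been made, that pass matches the label of $e$, and all call gadgets are idle again. Conversely, every counter pass that matches the label can be made in this way.
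\end{lemma}

\begin{proof}
Let $g=0$ when $A$ is loaded and $g=1$ when $B$ is loaded. Table \ref{tab:call} lists situations by the entrance at which the runner stands and by the word $gwu$. Each row follows from Lemmas \ref{lem:latch} and \ref{lem:gate}. We omit successors that enter a latch in the wrong state, since no pass starts there.

\begin{table}[ht]
\centering
\def\arraystretch{1.15}
\begin{tabular}[t]{|l|l|}\hline
\textbf{Situation} & \textbf{Successors}\\ \hline
$(A,000)$ & $(A,100)$\\
$(A,100)$ & $(w\up,100)$\\
$(w\up,100)$ & $(B,100),\ (u\up,110)$\\
$(B,100)$ & $(A,100)$\\
$(u\up,110)$ & $(B,110),\ (\text{call},111)$\\
$(B,110)$ & $(A,110)$\\
$(A,110)$ & none\\ \hline
\end{tabular}\qquad
\begin{tabular}[t]{|l|l|}\hline
\textbf{Situation} & \textbf{Successors}\\ \hline
$(A,111)$ & $(u\dn,111)$\\
$(u\dn,111)$ & $(B,110),\ (\text{call},111)$\\
$(w\dn,111)$ & $(B,101)$\\
$(B,101)$ & $(A,101),\ (u\dn,001)$\\
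$(A,101)$ & $(w\up,101),\ (u\dn,101)$\\
$(w\up,101)$ & $(B,101)$\\
$(u\dn,101)$ & $(B,100),\ (\text{call},101)$\\
$(u\dn,001)$ & $(B,000),\ (\text{call},001)$\\
$(B,000)$ & $(A,000),\ (\text{out},000)$\\ \hline
\end{tabular}
\caption{Passes through the gate and the latches $w$ and $u$.}\label{tab:call}
\end{table}

From $r\up$, the runner must set $r=1$, because $v\dn$ is blocked. It must then set $v=1$, because $w\dn$ is blocked. This gives $(A,000)$. The only way out of the left half of the table is $(\text{call},111)$, so the runner goes on to make one pass through the counter. Since $e$ is the only edge with $r=1$, this pass must use the exit named by $e$, and the runner must return to $r\dn$ in $e$.

Now $v\up$ is blocked, so the runner sets $r=0$ and arrives at $v\dn$. From this point on, every edge has $r=0$, so the runner could not return from another call. After $v\dn$, the situation is $(A,111)$ with $v=1$, or $(w\dn,111)$ with $v=0$. By the table, ``out'' cannot be reached from the first. It can be reached from the second, and only with $gwu=000$. The gadget is then idle. The same route proves the converse.
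\end{proof}

\subsubsection{Start and Goal Configurations}

\begin{theorem}\label{thm:sim}
From a counter program $M$ one can compute, in polynomial time, a scalable puzzle that is solvable for $N\ge2$ if and only if $M$ accepts $N$. It has $O(|M|)$ robots, height $O(|M|)$, and width $O(|M|N)$. Its start and goal differ only in the cell of one robot. The equivalence holds for labeled and for unlabeled robots, with or without the Lunar Lockout rule.
\end{theorem}

\begin{proof}
We first translate $M$ into a control graph. A counter holding $c$ modulo $N$ is represented by two counter gadgets $x$ and $y$, with values $4c+2$ and $4c$. There is also one shared counter gadget $d$, with value $0$. To increment $c$, apply \textsc{Inc} four times to each of $x$ and $y$. To require $c=0$, apply $\textsc{Zero}(y)$. To require $c\ne0$, let $R$ apply \textsc{Inc} once to each of $x$, $y$, and $d$, and perform
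\[ \textsc{Nudge}(x);\quad R^*;\quad \textsc{Zero}(x);\quad R;\ R;\quad \textsc{Zero}(y);\quad R^*;\quad \textsc{Zero}(d). \]
Here $R^*$ is a loop that may be taken any number of times. By Lemma \ref{lem:ops}, after the nudge the difference $x-y$ is $3$ if $c=0$, and $2$ otherwise. The first two tests can both succeed exactly when this difference is $2$. The last test succeeds exactly when the total number of applications of $R$ is a multiple of $4N$, which restores all three values.

At the accept vertex, add an \textsc{Inc} loop for each counter gadget. Realize the resulting control graph, and add one more wire, from the tree of the accept vertex to the tree of the start vertex. Let $t$ and $s$ be the first and second crossings of this wire. Let $X$ consist of all posts and beads, with the call gadgets idle and the counters representing $0$. The start configuration is $X\cup\{s\}$ and the goal is $X\cup\{t\}$. There are $O(|M|)$ gadgets and wires, and only the widths of the counter zones depend on $N$. So this is a scalable puzzle of the stated size.

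Suppose that the unlabeled puzzle is solvable. The turn $(X,t)$ is safe by Lemma \ref{lem:closed}, and the incoming lane of $(X,s)$ contains just one post. By Lemmas \ref{lem:rigid} and \ref{lem:closed}, passes and wires lead from $(X,s)$ to $(X,t)$. By Lemma \ref{lem:call}, the part before the runner first reaches the accept vertex follows a valid walk in the control graph. Hence $M$ accepts $N$.

Conversely, suppose that $M$ accepts $N$. Follow an accepting walk, use the loops at the accept vertex to return each counter bead to its original cell, and go to $t$. This gives a solution $\sigma$ that obeys the Lunar Lockout rule, although it may permute the robots. A single move $\tau$ takes the runner from $t$ to $s$. The sequence $\sigma\tau$ permutes the robots on $X\cup\{s\}$, and this permutation has some finite order $j\ge1$. Then $(\sigma\tau)^{j-1}\sigma$ takes the robot on $s$ to $t$, and returns every other robot to its own cell. This solves the labeled puzzle under the Lunar Lockout rule, and therefore all four versions.
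\end{proof}

\begin{lemma}\label{lem:member}
Reconfiguration of $k$ robots on an $m\times n$ board is decidable in nondeterministic space $O(k\log(mn))$. In particular, it is in PSPACE, even with binary coordinates.
\end{lemma}

\begin{proof}
Store the current configuration and guess the moves. Then apply Savitch's theorem \cite{Savitch}.
\end{proof}

\begin{lemma}\label{lem:linear}
Let $S$ be a set of integers $N\ge2$ whose binary expansions are recognized in nondeterministic linear space. From the recognizing machine, one can construct a counter program that accepts $N\ge2$ exactly when $N\in S$.
\end{lemma}

\begin{proof}
The language $\{1^{N-2}:N\in S\}$ is in NL, by counting the input length in binary. Every nondeterministic logarithmic-space machine can be effectively converted into a nondeterministic two-way finite automaton with finitely many heads \cite{Hartmanis}. Including the two end markers, its tape has positions $0,\dots,N-1$. Use one counter for each head. To decrement a counter $c$, increment a spare counter from $0$ to $1$, and then increment both counters for as long as the spare one is nonzero. A head reads the left marker when $c=0$, and the right marker when $c+1=0$. Both conditions and their negations can therefore be tested.
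\end{proof}

\begin{theorem}\label{thm:main}
Reconfiguration on an empty board is PSPACE-complete with unary coordinates. Moreover, there is a constant $k$ such that it is PSPACE-complete for $k$ robots with binary coordinates. Both statements hold for labeled and for unlabeled robots, with or without the Lunar Lockout rule, even if the start and goal differ in the cell of only one robot.
\end{theorem}

\begin{proof}
Membership is Lemma \ref{lem:member}. For unary hardness, take an instance $(F,h)$ of finite function generation on $\{0,\dots,N-1\}$, where $N\ge2$. The program first sets counters $c_0,\dots,c_{N-1}$ to $c_i=i$. It then repeatedly chooses some $f\in F$ and applies it to every counter in turn. To apply $f$ to a counter, it guesses $j$, increments $N-j$ times, requires zero, and increments $f(j)$ times. To accept, it checks $c_i=h(i)$ for every $i$ in the same way. The program has size $O((|F|+1)N^3)$, so Theorem \ref{thm:sim} gives a board of polynomial size.

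For the second statement, the true quantified Boolean formulas, encoded as bit strings $\varphi$, form a PSPACE-complete language that is decidable in linear space. Let $S$ consist of the integers with binary expansion $1\varphi$ for a true $\varphi$. Lemma \ref{lem:linear} and Theorem \ref{thm:sim} give one fixed scalable puzzle for $S$. The reduction evaluates its coordinates at the integer $N$ with expansion $1\varphi$.
\end{proof}

Binary coordinates are needed in the second statement unless P $=$ PSPACE, since $k$ robots have at most $(mn)^k$ configurations. The following corollaries also hold in all four versions of the problem.

\begin{corollary}\label{cor:spectrum}
A set of integers $N\ge2$ is the set for which some scalable puzzle is solvable if and only if its binary expansions form a context-sensitive language. It is undecidable whether a given scalable puzzle is solvable for some $N$.
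\end{corollary}

\begin{proof}
The context-sensitive languages are those recognized in nondeterministic linear space \cite{Kuroda}. So the first claim follows from Lemmas \ref{lem:member} and \ref{lem:linear} and Theorem \ref{thm:sim}. For the second, take the set of $N$ such that a given Turing machine halts on empty input within $\log_2N$ steps.
\end{proof}

For example, there is a scalable puzzle that is solvable exactly when $N$ is prime.

\begin{corollary}
For all $j\ge1$ and $N\ge2$, there is a solvable instance with $O(j)$ robots on an empty $O(jN)\times O(j)$ board that requires at least $N^j$ moves.
\end{corollary}

\begin{proof}
Use a program of size $O(j)$ that runs a $j$-digit odometer and accepts when it overflows. An accepting walk makes at least $N^j$ increments. By Lemma \ref{lem:rigid}, a solution needs at least as many moves.
\end{proof}

\section{Complexity of Relocation}

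In relocation, the other robots may end anywhere, and the edge of the board makes them easy to control. Robots are labeled in this section. For $m,n\ge2$, we view the rim as a cycle of $L=2m+2n-4$ cells, and write $b$ for the number of robots on it.

\begin{lemma}\label{lem:rim}
If $2\le b<L$, then moves along the rim can bring the rim robots to any placement on $b$ consecutive rim cells that preserves their cyclic order.
\end{lemma}

\begin{proof}
Some robot can always move clockwise. Robots cannot overtake one another, so repeating such moves brings any chosen robot to any chosen corner. With one robot held still, we can \emph{gather} the others against it into a consecutive train, with any chosen number on each side.

The clockwise-most robot of a train can travel around the rim to its other end. Doing this $b$ times displaces every robot $b$ cells counterclockwise. Suppose that a robot $\rho$ should end $j$ cells counterclockwise from some corner. Bring to that corner the robot that is $j\bmod b$ places clockwise from $\rho$. Gather so that $\rho$ is $j\bmod b$ cells counterclockwise from the corner, and displace the train $\lfloor j/b\rfloor$ times. Finally, gather the others around $\rho$ as required.
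\end{proof}

In particular, if $2\le b<L$, we can put any rim robot on any rim cell while leaving another prescribed rim cell empty. A prescribed rim cell can also be emptied when $b\le1$.

\begin{lemma}\label{lem:all}
If $m,n\ge2$ and $3\le k<mn$, then any robot $\rho$ can be brought to any cell.
\end{lemma}

\begin{proof}
If $\min(m,n)=2$, apply Lemma \ref{lem:rim}. So let $m,n\ge3$. To \emph{pack} a row is to slide each of its robots east if possible, starting with the easternmost. Packing a row that is not full leaves its west cell empty. We may therefore assume that $b<L$.

While $\rho$ is an interior robot, empty the east cell of its row and pack the row. This keeps $b<L$ and sends the easternmost interior robot of the row to the rim. No robot enters the interior east of $\rho$, so $\rho$ eventually reaches the rim. Next, while $b<3$, choose a row with an interior robot, empty its east cell, and slide its easternmost interior robot there. Now $\rho$ is on the rim and $3\le b<L$. Lemma \ref{lem:rim} handles every target on the rim.

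Let the target $(x,y)$ be interior, and call the interior robots of row $y$ the \emph{queue}. If the queue is empty, use Lemma \ref{lem:rim} to occupy $(1,y-1)$, $(1,y)$, and $(1,y+1)$, with $(m,y)$ empty. Slide the middle robot east. Then slide the robot on $(1,y+1)$ to $(1,y)$, and east to $(m-1,y)$. In either case, the queue now has $q\ge1$ robots, $2\le b<L$, and $\rho$ is on the rim or in the queue.

A \emph{round} starts by placing a chosen rim robot on $(1,y)$, with $(m,y)$ empty. A \emph{packing round} then packs row $y$. The easternmost robot of the queue leaves, and the new queue fills columns $m-q,\dots,m-1$, with the chosen robot at its west end. A \emph{creeping round} is allowed if the west end of the queue is in column $3$ or later. It slides the chosen robot against the queue, and then slides the easternmost robot of the queue to $(m,y)$. This moves the west end one cell west. Both kinds of round preserve $q$ and $b$.

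Since $b\ge2$, we can make $q$ packing rounds without choosing $\rho$. After these, $\rho$ is on the rim. If $x\ge m-q$, make a packing round with $\rho$, followed by $x-(m-q)$ more packing rounds. If $x<m-q$, make $m-q-x$ creeping rounds, choosing $\rho$ only in the last one. In both cases $\rho$ ends on $(x,y)$.
\end{proof}

\begin{theorem}\label{thm:reloc}
Relocation in Ricochet Robots on an empty board is decidable in polynomial time, even with binary coordinates.
\end{theorem}

\begin{proof}
We solve the cases that Lemma \ref{lem:all} leaves out. If $k=mn$, there are no moves. A lone robot on $(x,y)$ reaches exactly the cells of $\{1,x,m\}\times\{1,y,n\}$.

Suppose the board is a single line of length $m$, with robots at $x_1<\dots<x_k$. Set $x_0=0$, $x_{k+1}=m+1$, and $d_i=x_i-i$. A move replaces some $d_i$ by $d_{i-1}$ or $d_{i+1}$, and any of these values can be passed along the line in this way. So robot $i$ reaches exactly the cells $i+d_j$, for the initial values $d_0,\dots,d_{k+1}$.

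Finally, let $k=2$ and $m,n\ge2$. Both robots can be brought to the rim, so every rim cell is reachable by Lemma \ref{lem:rim}. A robot that stops on an interior cell is stopped by the other robot, and the two then share a line that is not a rim row or column. They must have shared it from the start. Indeed, a robot that enters such a line and stops there is blocked by a robot outside the line. An interior cell other than the robot's starting cell is therefore reachable only by moves within a line that initially contains both robots. This is the case solved above.
\end{proof}

\section{Conclusion}

Movable robots can replace all the fixed geometry in Ricochet Robots when the goal is reconfiguration, and with binary coordinates a constant number of them already gives PSPACE-completeness. For relocation, no polynomial-time replacement exists unless P $=$ PSPACE. Our relocation algorithm relies on the edge of the board, and does not apply under the Lunar Lockout rule.

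We have not tried to minimize the constant in Theorem \ref{thm:main}. What is the smallest number of robots for which reconfiguration on an empty board, with binary coordinates, is PSPACE-complete?

\begin{thebibliography}{99}

\bibitem{Doors} H.~Ani, J.~Bosboom, E.~D.~Demaine, J.~Diomidova, D.~Hendrickson, and J.~Lynch, \emph{Walking through doors is hard, even without staircases: Proving PSPACE-hardness via planar assemblies of door gadgets}, Proc.\ 10th International Conference on Fun with Algorithms, 2020.

\bibitem{Petri} H.~Ani, M.~Coulombe, E.~D.~Demaine, J.~Diomidova, T.~Gomez, D.~Hendrickson, and J.~Lynch, \emph{Complexity of motion planning of arbitrarily many robots: Gadgets, Petri nets, and counter machines}, Proc.\ SAND, 2023. arXiv:2306.01193.

\bibitem{BCSW} J.~Balanza-Martinez, A.~A.~Cantu, R.~Schweller, and T.~Wylie, \emph{A simple proof that Ricochet Robots is PSPACE-complete}, arXiv:2402.11440, 2024.

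\bibitem{SODA} J.~Balanza-Martinez et al., \emph{Hierarchical shape construction and complexity for slidable polyominoes under uniform external forces}, Proc.\ SODA, 2020.

\bibitem{DGLR} E.~D.~Demaine, I.~Grosof, J.~Lynch, and M.~Rudoy, \emph{Computational complexity of motion planning of a robot through simple gadgets}, Proc.\ 9th International Conference on Fun with Algorithms, 2018.

\bibitem{Ice} P.~Dorbec, \'E.~Duch\^ene, A.~Fabbri, J.~Moncel, A.~Parreau, and \'E.~Sopena, \emph{Ice sliding games}, arXiv:1507.00559, 2015.

\bibitem{EK} B.~Engels and T.~Kamphans, \emph{Randolphs Robot Game is NP-hard!}, Electronic Notes in Discrete Mathematics \textbf{25} (2006), 49--53.

\bibitem{TiltAut} S.~P.~Fekete, J.~Friemel, P.~Kramer, J.-M.~Reinhardt, C.~Rieck, and C.~Scheffer, \emph{Tilt automata: Gathering particles with uniform external control}, arXiv:2603.02796, 2026.

\bibitem{FFRS} S.~P.~Fekete, J.~Friemel, J.-M.~Reinhardt, and C.~Scheffer, \emph{Reconfiguration of externally controlled particles in simple, constructible domains}, arXiv:2611.37557, 2026.

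\bibitem{Hartmanis} J.~Hartmanis, \emph{On non-determinancy in simple computing devices}, Acta Informatica \textbf{1} (1972), 336--344.

\bibitem{HLH} J.~R.~Hartline and R.~Libeskind-Hadas, \emph{The computational complexity of motion planning}, SIAM Review \textbf{45} (2003), 543--557.

\bibitem{HK} A.~Hesterberg and J.~Kopinsky, \emph{The parameterized complexity of Ricochet Robots}, Journal of Information Processing \textbf{25} (2017), 716--723.

\bibitem{Hock} M.~Hock, \emph{Exploring the complexity of the UFO puzzle}, thesis, Carnegie Mellon University, 2001.

\bibitem{Kozen} D.~Kozen, \emph{Lower bounds for natural proof systems}, Proc.\ FOCS, 1977, 254--266.

\bibitem{Kuroda} S.-Y.~Kuroda, \emph{Classes of languages and linear-bounded automata}, Information and Control \textbf{7} (1964), 207--223.

\bibitem{MDG} S.~Masseport, T.~Davot, and R.~Giroudeau, \emph{Ricochet Robots with infinite horizontal board is Turing-complete}, Journal of Information Processing \textbf{31} (2023), 413--420.

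\bibitem{Savitch} W.~J.~Savitch, \emph{Relationships between nondeterministic and deterministic tape complexities}, Journal of Computer and System Sciences \textbf{4} (1970), 177--192.

\end{thebibliography}

\end{document}
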